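# Sharp Noise Tolerance for the Model Consistency of Accelerated Dual Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Molinari, Villa and Liang proved that early-stopped dual gradient descent (DGD) recovers the model of the ground truth at small noise, if the regularizer is partly smooth and the noiseless dual limit is nondegenerate. For the accelerated method (ADGD), their proof needs a damping parameter $\theta$ that depends on the noise level. We determine how far this can be improved, for their step size and initialization. Every fixed $\theta>2$ is model consistent, but the admissible noise can be exponentially small. Among problems whose noiseless iterates settle within $K$ steps, the worst-case noise tolerance, relative to the nondegeneracy margin, has exact order $2^{-K/2}K^{(\theta+1)/2}$, even with an oracle stopping rule. It remains exponentially small for $\theta\le(2-\eta)K$ with $\eta>0$ fixed, and has order $1/K$ for $\theta\ge2K$. The extremal examples are denoising problems in $\mathbb R^4$ with polyhedral norms depending on $\theta$ and $K$. For fixed $\theta$, they also defeat ADGD under Gaussian noise, while DGD and variational regularization succeed. We prove a similar exponential separation for the $\ell_1$-norm, with adversarial noise, under the irrepresentable condition.

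**Key words.** linear inverse problems, iterative regularization, Nesterov acceleration, model consistency, lower bounds.

## 1 Introduction

In a linear inverse problem, a vector $w^\dagger\in\mathbb R^p$ must be estimated from
$$y=Xw^\dagger+\varepsilon,$$
where $X\in\mathbb R^{n\times p}$ is nonzero and $\varepsilon$ is noise. Prior structure is encoded by a convex function $R$. Variational regularization solves
$$\min_w\ R(w)+\tfrac1{2\lambda}\|Xw-y\|^2 .\tag{1.1}$$
Iterative regularization instead runs a gradient method on the dual of
$$\min_w\ R_\alpha(w):=R(w)+\tfrac\alpha2\|w\|^2\quad\text{subject to}\quad Xw=y,\tag{1.2}$$
with $\alpha>0$, and stops early. An estimate is *model consistent* if it lies on the manifold $\mathcal M$ of vectors with the same structure as $w^\dagger$, such as the same sign pattern.

### 1.1 Acceleration and model consistency

In terms of error bounds, acceleration is free. At noise level $\delta$, dual gradient descent (DGD) and its accelerated version (ADGD) both reach error $O(\delta^{1/2})$, in $O(\delta^{-1})$ and $O(\delta^{-1/2})$ steps respectively [2].

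Gao, Molinari, Villa and Liang [1] showed that both methods are also model consistent for small $\delta$. The remarks in [1, Section 4.1] point out two limitations. The admissible noise level is not quantified. Moreover, for ADGD with momentum $(k-1)/(k+\theta)$, the proof makes $\theta$ grow as $\delta\to0$, although the experiments succeed with $\theta=5$. One may therefore hope that ADGD with fixed $\theta$ recovers the model about as robustly as DGD. We show that this is true qualitatively, but that the noise tolerances can differ by an exponential factor.

### 1.2 Related work

**Model consistency.** Problem (1.1) is treated for partly smooth $R$ in [3]. For the $\ell_1$-norm, DGD is the linearized Bregman iteration, whose sign consistency under the irrepresentable condition is proved in [4]. Acceleration can delay identification by proximal gradient methods [5]. We are not aware of an earlier lower bound on the signal-to-noise ratio that ADGD needs for model consistency.

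**Stability of inertial methods.** Nesterov's method amplifies perturbations polynomially on convex quadratics [6]. The closest work to ours is that of Attia and Koren [7], who showed that on general smooth convex functions the amplification after $K$ steps can be $\exp(\Theta(K))$. We borrow their idea of placing curvature where the trajectory will be at prescribed times.

Their result does not determine the base of the exponential. Nor does it imply a failure of model consistency: distant dual iterates can give the same model, and a single good iterate is enough. Our examples must keep the perturbed trajectory off the model at all times.

The inequality behind the momentum bound $1/3$ below is due to Alvarez and Attouch [8]. Rotating worst-case trajectories appear, for other purposes, in [9, 10].

### 1.3 Contribution of this work

We use the algorithms of [1] and its partial smoothness and nondegeneracy assumptions. Let $K$ bound the time that the noiseless dual iterates need to settle within half the nondegeneracy margin of their limit (Definition 3.2).

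- Every fixed $\theta>2$ is model consistent for sufficiently small noise (Proposition 3.3).
- For fixed $\theta$, the worst-case relative noise tolerance has exact order $2^{-K/2}K^{(\theta+1)/2}$. When $\theta$ grows with $K$, it changes from exponentially small to order $1/K$ at $\theta\sim2K$ (Theorem 4.1).
- For fixed $\theta$ and a suitable polyhedral norm on $\mathbb R^4$, exponentially small Gaussian noise makes every ADGD iterate inconsistent with probability close to one, while DGD and (1.1) succeed (Theorem 4.2).
- With adversarial noise, an exponential separation also holds for the $\ell_1$-norm, on a design satisfying the irrepresentable condition (Theorem 5.1).

**Paper organization.** Section 2 collects background material. Section 3 presents the algorithms and defines the noise tolerance. Section 4 contains the sharp bounds, and Section 5 treats the $\ell_1$-norm.

## 2 Mathematical background

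### 2.1 Notation and definitions

We refer to [11] for convex analysis. The projection onto a closed convex set $S$ is $P_S$, and $\operatorname{ri}S$ is its relative interior. If $\psi$ is convex with $L$-Lipschitz gradient and $0<\gamma\le1/L$, then $\mathrm{Id}-\gamma\nabla\psi$ is firmly nonexpansive. Moreover, $u=v-\gamma\nabla\psi(v)$ satisfies, for all $x$,
$$2\gamma\big(\psi(u)-\psi(x)\big)\le\|v-x\|^2-\|u-x\|^2-(1-\gamma L)\|u-v\|^2.\tag{2.1}$$

### 2.2 Partial smoothness

A proper closed convex function $R$ with $\partial R(w^\dagger)\ne\emptyset$ is *partly smooth* at $w^\dagger$ relative to a $C^2$ manifold $\mathcal M$ if, near $w^\dagger$, $R|_{\mathcal M}$ is $C^2$ and $\partial R|_{\mathcal M}$ is continuous, and the normal space to $\mathcal M$ at $w^\dagger$ is the subspace parallel to $\partial R(w^\dagger)$ [12]. The property passes from $R$ to $R_\alpha$.

**Lemma 2.1** ([13]). *Let $R$ be partly smooth at $w^\dagger$ relative to $\mathcal M$. If $w_k\to w^\dagger$, $z_k\in\partial R_\alpha(w_k)$ and $z_k\to z^\dagger\in\operatorname{ri}\partial R_\alpha(w^\dagger)$, then $w_k\in\mathcal M$ for all large $k$.*

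In our examples $R(w)=\max_{x\in\mathcal C}\langle x,w\rangle$ for a symmetric polytope $\mathcal C$. Then $\partial R(w)$ is the face of $\mathcal C$ exposed by $w$, and $\operatorname{prox}_R=\mathrm{Id}-P_{\mathcal C}$. Such a function is partly smooth relative to
$$\mathcal M=\{w:\partial R(w)=\partial R(w^\dagger)\}.$$
For the $\ell_1$-norm, this is the set of vectors with the sign pattern of $w^\dagger$. Near $w^\dagger$ it coincides with the subspace in [1, Table 1]. The whole subspace is unsuitable for statements about all stopping times, since it contains $0$.

## 3 Iterative regularization

We reverse the sign of the dual variables of [1]. Put $\gamma=\alpha\|X\|^{-2}$ and
$$W(v)=\operatorname{prox}_{R/\alpha}(X^\top v/\alpha),\qquad \phi(v)=R_\alpha^*(X^\top v)-\langle Xw^\dagger,v\rangle .$$
Then $X^\top v\in\partial R_\alpha(W(v))$, and $\nabla\phi(v)=XW(v)-Xw^\dagger$ is $1/\gamma$-Lipschitz.

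**Algorithm (ADGD with parameter $\theta>2$).** Start from $v_0=u_{-1}=0$. For $k\ge0$, set $\beta_k=\frac{k-1}{k+\theta}$ and
$$u_k=v_k+\gamma\big(y-XW(v_k)\big),\qquad v_{k+1}=u_k+\beta_k(u_k-u_{k-1}),\qquad w_k=W(u_k).$$

We allow $\theta=\infty$, meaning $\beta_k\equiv0$. This is DGD, up to a shift of the index. Bars denote the iterates for $\varepsilon=0$. For finite $\theta$ and $k\ge1$, the numbers $\tau_k=(k+\theta-1)/\theta$ satisfy
$$1\le\tau_k\le k,\qquad \tau_k=1+\beta_k\tau_{k+1},\qquad \tau_{k+1}^2-\tau_{k+1}\le\tau_k^2.\tag{3.1}$$

**Lemma 3.1** ([14]). *If $2<\theta<\infty$ and $\phi$ has a minimizer, then*
$$\sum_k k\big(\phi(\bar u_k)-\min\phi+\|\bar u_k-\bar u_{k-1}\|^2\big)<\infty.$$

**Definition 3.2.** A problem is *$\theta$-admissible* if $R$ is partly smooth at $w^\dagger$ relative to $\mathcal M$, and $\bar u_k\to v^\dagger$ with $X^\top v^\dagger\in\operatorname{ri}\partial R_\alpha(w^\dagger)$. For such a problem:

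- The *margin* is $r=\inf\{\|v-v^\dagger\|:W(v)\notin\mathcal M\}$. It is positive by Lemma 2.1. We exclude the trivial case $r=\infty$.
- The *settling time* is the least $K$ such that $\|\bar u_k-v^\dagger\|\le r/2$ for all $k\ge K$.
- A noise vector is *fatal* if $w_k\notin\mathcal M$ for every $k\ge0$. The *noise tolerance* $\bar\delta$ is the infimum of the norms of fatal vectors.

The worst-case relative tolerance is
$$\Delta_\theta(K)=\inf\ \gamma\bar\delta/r,$$
where the infimum is over all $\theta$-admissible problems with settling time at most $K$.

Admissibility corresponds to assumptions i)–iii) of the model consistency theorem of [1]. The remaining assumption there restricts the constant in the stopping time, and is irrelevant when all stopping times are allowed.

We first show that $\theta$ need not depend on the noise. The proof restarts the standard energy estimate with gradient errors [15] at a late iteration.

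**Proposition 3.3** (Fixed damping). *Let $2<\theta<\infty$ and consider a $\theta$-admissible problem. There are $J$ and $\delta_0>0$ such that, if $\|\varepsilon\|\le\delta\le\delta_0$, then $w_k\in\mathcal M$ for $J\le k\le\frac12\sqrt{r/(\gamma\delta)}$.*

*Proof.* Put $\zeta_k=u_{k-1}+\tau_k(u_k-u_{k-1})$, and define $E_k\ge0$ by
$$E_k^2=2\gamma\tau_k^2\big(\phi(u_k)-\min\phi\big)+\|\zeta_k-v^\dagger\|^2.$$
By Lemma 3.1, $\liminf E_k=0$ when $\varepsilon=0$. So for some $J\ge1$, both $E_J$ and $\|u_J-v^\dagger\|$ are less than $r/2$. By continuity, this persists for $\|\varepsilon\|\le\delta_0$ with $\delta_0$ small.

Apply (2.1) to $\psi=\phi-\langle\varepsilon,\cdot\rangle$, with $v=v_{k+1}$ and $x=(1-\tau_{k+1}^{-1})u_k+\tau_{k+1}^{-1}v^\dagger$. Multiplying by $\tau_{k+1}^2$ and using convexity and (3.1), we get
$$E_{k+1}^2\le E_k^2+2\gamma\tau_{k+1}\langle\varepsilon,\zeta_{k+1}-v^\dagger\rangle.$$
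Hence $E_{k+1}\le E_k+2\gamma(k+1)\delta$, and $E_k\le E_J+2\gamma\delta k^2<r$ in the stated range. Since $u_k$ is a convex combination of $u_J,\zeta_{J+1},\dots,\zeta_k$, we obtain $\|u_k-v^\dagger\|<r$. ∎

## 4 Noise tolerance of iterative regularization

Our main result shows how small the noise may have to be. Write
$$\Lambda_\theta(K)=2^{-K/2}K^{(\theta+1)/2}.$$

**Theorem 4.1** (Worst-case noise tolerance).

*i) For each $\theta\in(2,\infty)$ there are $c_\theta,C_\theta>0$ such that, for all large $K$,*
$$c_\theta\Lambda_\theta(K)\le\Delta_\theta(K)\le C_\theta\Lambda_\theta(K).$$

*ii) For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all large $K$ and all $2<\theta\le(2-\eta)K$,*
$$\Delta_\theta(K)\le\exp(-c_\eta K).$$

*iii) If $K\ge4$ and $2K\le\theta\le\infty$, then $\frac1{8K}\le\Delta_\theta(K)\le\frac2K$.*

The failure in i) occurs for most noise directions, on problems that the other two methods handle.

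**Theorem 4.2** (Separation on a single problem). *Fix $\theta\in(2,\infty)$ and $\eta\in(0,1)$. There is $C>0$ such that, for all large $K$, there are a polyhedral norm $R$ on $\mathbb R^4$ and a vector $w^\dagger$ of norm $O(K^4)$ with the following properties for $X=\mathrm{Id}$ and $\alpha=1$.*

*i) The problem is admissible for ADGD and for DGD, with the same $v^\dagger$ and margin $r=10^{-3}K^{-4}$. The settling times are at most $K$ and $2K^2$, respectively.*

*ii) Every $\varepsilon$ with $C\Lambda_\theta(K)\,r\le\|\varepsilon\|\le r/36$ and $|\varepsilon_3|\ge\eta\|\varepsilon\|$ is fatal for ADGD.*

*iii) If $\|\varepsilon\|\le r^2/(2K^2)$, then the DGD iterate $w_{2K^2}$ and the solution of (1.1) with $\lambda=r/(2K^2)$ lie in $\mathcal M$.*

*In particular, let $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$ with $1.4^{-K}\le\sigma\le K^{-11}$. With probability at least $1-2\eta$, no ADGD iterate is model consistent, whereas both estimates in iii) are.*

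The lower bounds on $\Delta_\theta$ follow from a stability estimate. All other claims come from one family of norms.

### 4.1 Stability of the dual iterates

**Lemma 4.3.** *Let $K\ge1$. If $2<\theta<\infty$, then $\|u_K-\bar u_K\|\le C_\theta\gamma\|\varepsilon\|/\Lambda_\theta(K)$. If $2K\le\theta\le\infty$, then $\|u_K-\bar u_K\|\le4K\gamma\|\varepsilon\|$.*

*Proof.* Put $d_k=u_k-\bar u_k$, $m_k=d_k-d_{k-1}$ and $e=\gamma\|\varepsilon\|$. By firm nonexpansiveness, $z=d_{k+1}-\gamma\varepsilon$ satisfies $\|z\|^2\le\langle z,d_k+\beta_km_k\rangle$, that is,
$$\|z\|^2+\|z-d_k\|^2\le\|d_k\|^2+2\beta_k\langle z,m_k\rangle.\tag{4.1}$$
Since $d_0=m_0=\gamma\varepsilon$ and $0<1+\beta_0\le1$, we have $\|m_1\|\le e$ and $\|d_1\|\le2e$.

*Fixed $\theta$.* Let $\rho_k=1+\beta_k^2$ and $A_k=(\|d_k\|^2/\rho_k+\|m_k\|^2)^{1/2}$. Inserting
$$2\beta_k\langle z,m_k\rangle\le\beta_k^2\|z\|^2/\rho_k+\rho_k\|m_k\|^2$$
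in (4.1) gives $\|z\|^2/\rho_k+\|z-d_k\|^2\le\rho_kA_k^2$. For $k\ge1$ we have $\rho_{k+1}\ge\rho_k\ge1$, so the triangle inequality yields
$$A_{k+1}\le\sqrt{\rho_k}\,A_k+\sqrt2\,e.$$
Now $\sqrt{\rho_k}=\sqrt2\big(1-\frac{\theta+1}{2k}+O(k^{-2})\big)$. Therefore $\Pi_k=\prod_{j=1}^{k-1}\sqrt{\rho_j}$ is comparable to $1/\Lambda_\theta(k)$, with constants depending only on $\theta$. In particular $\sum_k1/\Pi_k<\infty$, and so $\|d_K\|\le\sqrt2A_K\le C_\theta\Pi_Ke$.

*Large $\theta$.* Here $0=\beta_1\le\dots\le\beta_K\le1/3$. For $\beta\in[0,1/3]$, consider the seminorm $Q_\beta$ given by
$$Q_\beta(a,b)^2=(1-2\beta)\|a\|^2+\beta\|2a-b\|^2=\|a\|^2-\beta\|b\|^2+2\beta\|a-b\|^2.$$
Insert $2\langle z,m_k\rangle\le2\langle d_k,m_k\rangle+\|m_k\|^2+\|z-d_k\|^2$ in (4.1). For $1\le k<K$ we obtain
$$\|z\|^2-\beta_k\|d_k\|^2+(1-\beta_k)\|z-d_k\|^2\le Q_{\beta_k}(d_k,d_{k-1})^2.$$
The left side is at least $Q_{\beta_{k+1}}(z,d_k)^2$, because $\beta_k\le\beta_{k+1}$ and $2\beta_{k+1}\le1-\beta_k$. Thus $Q_{\beta_k}(d_k,d_{k-1})$ grows by at most $2e$ per step. It is at most $2e$ for $k=1$, so $\|d_K\|\le\sqrt3\cdot2Ke$. ∎

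### 4.2 A norm that prescribes the dual trajectory

We split $\mathbb R^4=\mathbb R^2\times\mathbb R^2$. In the first plane, the projected iterates will visit the vertices of a polygon, one per step, whatever the small noise. Above each vertex we place a segment of our choice in the second plane.

Fix $K\ge4$ and $\theta\in(2,\infty]$, and put
$$\mu=\frac1{4K^2},\qquad H=25K^4,\qquad \ell=10^{-3}K^{-4},\qquad c_0=1+\beta_0\in(\tfrac12,1].$$
Define $s_0=0$, $s_1=c_0/(1+\mu c_0)\in[\frac25,1]$, and
$$s_{k+1}-s_k=\beta_k(s_k-s_{k-1})+1-\mu s_{k+1}\qquad(1\le k<K).$$
By induction, $0<s_k\le k(k+1)/2$, $\mu s_k\le\frac14$ and $\frac34\le s_k-s_{k-1}\le k$ for $2\le k\le K$. Set
$$h_k=1-\frac{\mu s_k^2}{2H}\in[\tfrac12,1],\qquad b_k=(s_k,h_k),\qquad g=(1,H).$$
Every point of $\mathcal B=\{\pm b_0,\dots,\pm b_K\}$ has norm at most $K^2$.

Let each of $a_1,\dots,a_K\in\mathbb R^2$ be a unit vector or zero, with $a_K=a_*:=(1,0)$. Put $S_k=[-\ell,\ell]a_k$ for $k\geq 1$, and $S_0=\{\xi:\|\xi\|_1\le\ell\}$. Define
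$$\mathcal C=\operatorname{conv}\bigcup_{k=0}^K\big(\{b_k,-b_k\}\times S_k\big),\qquad R(w)=\max_{x\in\mathcal C}\langle x,w\rangle,\qquad w^\dagger=(g,0).\tag{4.2}$$
The polytope $\mathcal C$ is symmetric and spans $\mathbb R^4$, so $R$ is a norm. We take $X=\mathrm{Id}$ and $\alpha=\gamma=1$, so that $W=\mathrm{Id}-P_{\mathcal C}$.

For $k>K$, set $b_k=b_K$, $a_k=a_*$ and $S_k=S_K$. Finally, let
$$n_1=c_0g-b_1,\qquad n_{k+1}=b_k+\beta_k(b_k-b_{k-1})+g-b_{k+1}\quad(k\ge1).$$

**Lemma 4.4.** *Let $k\ge1$, $\|f\|\le\ell$ and $\|q\|\le4\ell$. Then*
$$P_{\mathcal C}(b_k+n_k+f,\ q)=(b_k,P_{S_k}q),$$
*and the residual $w=(n_k+f,\ q-P_{S_k}q)$ satisfies $\partial R(w)\subset\{b_k\}\times S_k$.*

*Proof.* We first show that
$$\langle n_k,b-b_k\rangle\le-\mu/50\qquad\text{for all }b\in\mathcal B\setminus\{b_k\}.\tag{4.3}$$

*Case $k\le K$.* Up to the factor $c_0$ when $k=1$, the vector $n_k$ equals $(\mu s_k,H+\psi_k)$ with $|\psi_k|\le2$. For $j\ne k$, the inner product of this last vector with $b_j-b_k$ is
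$$-\frac\mu2(s_j-s_k)^2+\psi_k(h_j-h_k)\le-\frac{2\mu}{25}+\frac{\mu K^4}H=-\frac\mu{25}.$$
For any $j$, its inner product with $-b_j-b_k$ is at most $-(H-2)$.

*Case $k>K$.* Now $n_k=(a,H+\psi)$ with $a\ge1$ and $-\frac12\le\psi\le0$. For $j<K$ we have $0\le H(h_j-h_K)\le\frac14(s_K-s_j)$, and hence
$$\langle n_k,b_K-b_j\rangle\ge\tfrac34(s_K-s_j)\ge\tfrac12\|b_K-b_j\|.$$
Also $\langle n_k,b_K+b_j\rangle\ge\|b_K+b_j\|$ for every $j$. This completes the proof of (4.3). Since $n_{K+2}=g$, it also shows that
$$\langle g,b_K-b\rangle\ge\tfrac12\|b_K-b\|\qquad(b\in\mathcal B).\tag{4.4}$$

Let $(b,\xi)$ belong to the union in (4.2). If $b\ne b_k$, then
$$\big\langle w,(b,\xi)-(b_k,P_{S_k}q)\big\rangle\le-\frac1{200K^2}+2K^2\ell+8\ell^2<0.$$
If $b=b_k$, the inner product is nonpositive by the definition of $P_{S_k}$. Both claims follow. ∎

**Lemma 4.5.** *Problem (4.2) is $\theta$-admissible, with margin $r=\ell$ and settling time at most $K$. Given $\varepsilon=(\varepsilon',\varepsilon'')\in\mathbb R^2\times\mathbb R^2$ with $\|\varepsilon\|\le\ell$, define*
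$$\xi_0=0,\qquad \xi_1=P_{S_1}(c_0\varepsilon''),\qquad \xi_{k+1}=P_{S_{k+1}}\big(\xi_k+\beta_k(\xi_k-\xi_{k-1})+\varepsilon''\big).\tag{4.5}$$
*Suppose that $\varepsilon_3\ne0$ and that, for some $1\le I\le K-1$, we have $a_k=a_*$ for all $k\ge I$ and $\xi_I=\operatorname{sign}(\varepsilon_3)\,\ell a_*$. Then $\varepsilon$ is fatal.*

*Proof.* With $x_k=P_{\mathcal C}v_k$, the algorithm reads
$$u_k=x_k+y,\qquad x_0=0,\qquad v_1=c_0y,\qquad v_{k+1}=x_k+\beta_k(x_k-x_{k-1})+y\quad(k\ge1).$$
Since $\beta_1=0$, Lemma 4.4 gives by induction $x_k=(b_k,\xi_k)$ for all $k\ge1$. In particular, $\bar u_k=v^\dagger:=(b_K+g,0)$ for $k\ge K$.

By (4.4), $\partial R(w^\dagger)=F:=\{b_K\}\times S_K$. So $v^\dagger$ is the midpoint of the segment $\partial R_\alpha(w^\dagger)=w^\dagger+F$, and the problem is admissible.

Apply Lemma 4.4 with $k=K+2$. It shows that $W(v^\dagger+(f,q))$ exposes all of $F$ exactly when $q-P_{S_K}q\perp a_*$, that is, when $|\langle q,a_*\rangle|\le\ell$. Hence $r=\ell$.

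Suppose now that $w=W(u)\in\mathcal M$. Then $u-w\in\partial R(w)=F$. The third coordinate of $w$ vanishes, since $\langle w,\cdot\rangle$ is constant on $F$. Its first coordinate is positive, since $(0,h_K,0,0)\in\mathcal C\setminus F$. Writing coordinates as superscripts, we conclude that
$$W(u)\in\mathcal M\quad\Longrightarrow\quad u^{(1)}>s_K\ \text{ and }\ |u^{(3)}|\le\ell.\tag{4.6}$$

For $k\le K-2$, the first condition fails at $u_k$, because $u_k^{(1)}\le s_K-\frac32+1+\ell$. For the remaining indices, assume by symmetry that $\varepsilon_3>0$. Then (4.5) gives $\xi_k=\ell a_*$ for all $k\ge I$. Thus $u_k^{(3)}=\ell+\varepsilon_3$, and the second condition fails. ∎

### 4.3 Amplification by rotating segments

Let $L\ge4$ be an integer, put $\omega=\pi/L$, and define
$$G_k=(1+\beta_k)\cos\omega-\beta_k\cos2\omega=1+(1-\cos\omega)\big((1+2\cos\omega)\beta_k-1\big).\tag{4.7}$$
The sequence $G_k$ is nondecreasing, and $G_k>1$ forces $\beta_k>1/3$.

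**Lemma 4.6.** *Let $3\le J\le K-3L$ and $\kappa\in(0,1]$ satisfy $G_J\ge1+\kappa$. The vectors $a_k$ can be chosen so that every $\varepsilon$ satisfying*
$$\ell\prod_{k=J+1}^{K-2L-1}G_k^{-1}\le\|\varepsilon\|\le\frac{\kappa\ell}9\qquad\text{and}\qquad|\varepsilon_3|\ge\frac{9\|\varepsilon\|}{\kappa(J-2)}$$
*is fatal for problem (4.2).*

*Proof.* Choose $I\in[K-2L,K-1]$ with $I-J-1\equiv L\pmod{2L}$. Let $a_k=a_*$ for $k<J$ and for $k\ge I$. Let $a_J=0$, and
$$a_k=\big(\cos((I-k)\omega),\ \sin((I-k)\omega)\big)\qquad(J<k\le I).$$
Note that $a_{J+1}=-a_*$.

Write $\xi_k=t_ka_k$, with $t_0=t_J=0$, and put $\chi=\|\varepsilon\|/\kappa$. Since (4.5) is odd in $\varepsilon''$, we may assume $\varepsilon_3>0$.

Before time $J$, the sequence $t_k$ is nonnegative and nondecreasing, and
$$t_{J-1}\ge\min\{\ell,(J-2)\varepsilon_3\}\ge9\chi.$$
As $\beta_J>1/3$, it follows that
$$t_{J+1}=P_{[-\ell,\ell]}(\beta_Jt_{J-1}-\varepsilon_3)\ge2\chi.$$

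For $J<k<I$, recursion (4.5) becomes
$$t_{k+1}=P_{[-\ell,\ell]}\big((1+\beta_k)t_k\cos\omega-\beta_kt_{k-1}\cos2\omega+\langle\varepsilon'',a_{k+1}\rangle\big).$$
Suppose that $t_k\ge\max\{t_{k-1},2\chi\}$, which holds for $k=J+1$. Since $\cos2\omega\ge0$, the argument of the projection is at least
$$G_kt_k-\kappa\chi\ \ge\ \chi+G_k(t_k-\chi)\ \ge\ t_k.$$
So the supposition propagates, and $t_{k+1}-\chi\ge\min\{\ell-\chi,\ G_k(t_k-\chi)\}$.

Since $\chi\prod_{k=J+1}^{I-1}G_k\ge\ell$, we get $t_I=\ell$. Lemma 4.5 concludes the proof. ∎

### 4.4 Proofs of the main results

*Proof of Theorem 4.1.* If the settling time is at most $K$ and $\|u_K-\bar u_K\|<r/2$, then $w_K\in\mathcal M$. Lemma 4.3 therefore gives the lower bounds in i) and iii). We prove the upper bounds in turn.

**i)** Take $L=4$ and $\kappa=1/4$. Then
$$G_k=\sqrt2\Big(1-\frac{\theta+1}{2(k+\theta)}\Big).$$
Fix $J\ge38$ with $G_J\ge5/4$. The product in Lemma 4.6 is at most $C\Lambda_\theta(K)$, where $C$ depends only on $\theta$ and $J$. For large $K$, the vector $(0,0,C\Lambda_\theta(K)\ell,0)$ is therefore fatal.

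**ii)** Take $J=\lceil(1-\eta/4)K\rceil$. Uniformly in $\theta\le(2-\eta)K$,
$$\beta_J\ge\frac{4-\eta}{12-5\eta}-o(1),\qquad\text{and}\qquad\frac{4-\eta}{12-5\eta}>\frac13.$$
By (4.7), there are $L$ and $\kappa$, depending only on $\eta$, such that $G_J\ge1+\kappa$ for large $K$. By Lemma 4.6, the vector $(0,0,(1+\kappa)^{-\eta K/5}\ell,0)$ is fatal for large $K$.

**iii)** Take every $a_k=a_*$ and $\varepsilon=(0,0,\ell/(K-2),0)$. Then (4.5) gives $\xi_{K-1}=\ell a_*$, so $\varepsilon$ is fatal by Lemma 4.5. ∎

*Proof of Theorem 4.2.* Use the construction from i) above, with $J\ge2+36/\eta$. Lemmas 4.5 and 4.6 give the claims about ADGD.

*DGD.* The polytope $\mathcal C$ is invariant under $(b,\xi)\mapsto(b,-\xi)$. Hence the noiseless DGD iterates are $\bar u_k=(z_k+g,0)$, where
$$z_0=0,\qquad z_{k+1}=P_{\operatorname{conv}\mathcal B}(z_k+g).$$
This update is nonexpansive. By (4.4), it maps the closed ball of radius $1/2$ around $b_K$ to $b_K$. So
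$$\|z_{k+1}-b_K\|\le\max\{0,\ \|z_k-b_K\|-\tfrac12\},$$
and $\bar u_k=v^\dagger$ for $k\ge2K^2$. By Lemma 4.3, $w_{2K^2}\in\mathcal M$ whenever $\|\varepsilon\|<r/(8K^2)$.

*Variational regularization.* Let $w=(g+\varepsilon'-\lambda b_K,\ 0,\ \varepsilon_4)$. We have $\|\varepsilon'-\lambda b_K\|\le\ell$. Lemma 4.4 with $k=K+2$ and $q=(0,\varepsilon_4)$ then shows that $\partial R(w)=F$. Moreover, $(y-w)/\lambda=(b_K,\varepsilon_3/\lambda,0)\in F$. Thus $w$ solves (1.1) and lies in $\mathcal M$.

*Gaussian noise.* The conditions on $\|\varepsilon\|$ in ii) and iii) hold with probability $1-o(1)$, uniformly in the stated range of $\sigma$. The variable $\varepsilon_3/\|\varepsilon\|$ has density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. So the condition on $\varepsilon_3$ fails with probability at most $4\eta/\pi<2\eta$. ∎

**Remark 4.7.** For fixed $\theta$, each additional step of settling time costs asymptotically $20\log_{10}\sqrt2\approx3$ dB of worst-case relative tolerance. The transition at $\theta\sim2K$ is the point where the momentum $\beta_K$ crosses $1/3$. The strong damping used in [1] is thus unnecessary for a fixed problem as $\delta\to0$. However, damping proportional to $K$ is necessary for a worst-case tolerance polynomial in $1/K$.

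## 5 The $\ell_1$-norm

The norm (4.2) was designed for the purpose. We now show that the exponential loss also occurs in sparse recovery. In this section $\theta\in(2,\infty)$ is fixed, asymptotic notation refers to $N\to\infty$, and constants depend only on $\theta$.

**Theorem 5.1** (Sparse recovery). *Let $R=\|\cdot\|_1$ and $\alpha=1$. There is $c>0$ such that, for all large $N$, there are a matrix $X$ with $\|X\|=1$ and $O(N^8)$ rows and columns, and a vector $w^\dagger$ with support $S$, having the following properties.*

*i) $X_S^\top X_S=\frac34\mathrm{Id}$, and the irrepresentable condition holds in the form*
$$\max_{j\notin S}\|(X_S^\top X_S)^{-1}X_S^\top X_j\|_1\le1-c/N.$$

*ii) The problem is admissible for ADGD and for DGD, with the same $v^\dagger$ and margin $r\ge cN^{-2}$. The settling times are $O(N)$ and $O(N^2)$, respectively.*

*iii) For every $\|\varepsilon\|\le cN^{-4}$, DGD and the Lasso (1.1) recover the sign pattern of $w^\dagger$, with a stopping time and a $\lambda$ independent of $\varepsilon$.*

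*iv) For some $\varepsilon$ with $\|\varepsilon\|\le2^{-N}$, no ADGD iterate has support $S$.*

The construction uses the overshoot of the true coefficients as a clock. Each overshoot activates a false column, which we call a gate, for a single step. The gate passes an amplified perturbation to the next gate. The last two gates leave one false coefficient active forever.

*Proof.* Let $\operatorname{sh}$ denote soft-thresholding at level $1$. When $\|X\|=1$, the dual step is
$$u_k=v_k+y-\sum_jX_j\operatorname{sh}(\langle X_j,v_k\rangle).$$
We call $\operatorname{sh}(\langle X_j,v_k\rangle)$ the *output* of column $j$ at time $k$.

**Step 1: free motion.** A scalar coordinate obeying $u_k=v_k+1$ has $u_k=T_k$, where
$$T_0=1,\qquad T_1=2-1/\theta,\qquad T_k-T_{k-1}=\frac{k+\theta}{\theta+2}\quad(k\ge2).$$
Suppose instead that $u_j=v_j+1$ at a single time $j\ge1$, and $u_k=v_k$ otherwise. Then for $k>j$,
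$$v_k=\Gamma(k,j):=1+\beta_j+\beta_j\beta_{j+1}+\dots+\beta_j\cdots\beta_{k-1}.$$
By (3.1), $\Gamma(k,j)\le\tau_j\le j$.

Set $k_i=N+40i$ for $1\le i\le N$, and $k_{N+1}=k_N+1$. For $1\le i\le N+1$, define
$$f_i=\frac1{T_{k_i-1}},\qquad V_i=f_i(T_{k_i}-1)-1=f_i\,\frac{k_i-2}{\theta+2}.$$
Since $T_k\sim k^2/(2\theta+4)$, we have $f_i\asymp N^{-2}$, $V_i\asymp N^{-1}$ and $V_i^2\le f_i$, uniformly in $i$.

**Step 2: the problem.** Write $J=k_N$ and
$$\nu=3^{-N},\qquad U=4+16\nu,\qquad D=\beta_J(U-\nu T_{J-1}),\qquad b=\Big(\frac{15D}{16(U+D)}\Big)^{1/2}.$$
Since $0<D\le U$, we have $b^2\le15/32$.

Let $\mathbb R^n$ have an orthonormal basis consisting of $e_*$, of $e_1,\dots,e_N$, and of $e_{i,l}$ for $1\le i\le N+1$ and $1\le l\le N^7$. Put
$$q_1=-\tfrac14e_1,\qquad q_i=\tfrac14(e_{i-1}-e_i)\quad(2\le i\le N),\qquad q_{N+1}=be_N.$$
The columns of $X$ are the following.

- The *true columns* $a_{i,l}=\frac{\sqrt3}2e_{i,l}$, with coefficients $w^\dagger_{i,l}=\frac43f_i$. All other coefficients of $w^\dagger$ vanish.
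- For each $i\le N+1$, $N^6$ copies of the *gate*
$$c_i=\frac{N^{-7}}{1+V_i}\sum_la_{i,l}+N^{-3}q_i.$$
- The *trap* $e_N/4$, and the column $e_*$.

To compute $\|X\|$, delete $e_*$ and remove the first summand from every gate. The resulting matrix has squared norm at most
$$\max\{\tfrac34,\ \tfrac14+b^2+\tfrac1{16}\}\le\tfrac{25}{32}.$$
The removed summands form a matrix of squared norm at most $1/N$. As $e_*$ is orthogonal to all other columns, $\|X\|=1$ for large $N$.

The maximum in i) equals $\max_i(1+V_i)^{-1}$, which proves i).

**Step 3: the noise.** Put $\lambda_{N+1}=b(U+D)$ and $\lambda_N=4(U-\nu T_J)$. Define $\lambda_{N-1},\dots,\lambda_1$ backwards by
$$\lambda_i=\tfrac1{16}\Gamma(k_i,k_{i-1})\lambda_{i-1}-\tfrac14\nu(T_J-1)\mathbf 1_{\{i=N\}}\qquad(2\le i\le N).\tag{5.1}$$
Here $\Gamma(k_i,k_{i-1})\to41$ uniformly, so $0<\lambda_i=O(2.5^{\,i-N})$. The vector
$$\varepsilon=N^{-3}\lambda_1\cdot\tfrac43f_1\sum_la_{1,l}+\nu e_N$$
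therefore has norm at most $2^{-N}$ for large $N$.

Consider the trajectory in which the output of each copy of gate $i$ is *prescribed* to be $N^{-3}\lambda_i$ at time $k_i$, and zero at all other times. The other columns act as usual. We will check that the prescribed outputs equal the actual ones. By induction on $k$, this trajectory is then that of ADGD.

**Step 4: the coordinates $e_1,\dots,e_N$.** At time $k_i$, the copies of gate $i$ add $-\lambda_iq_i$ to these coordinates. For $i<N$, coordinate $e_i$ thus receives only two impulses: $\lambda_i/4$ at time $k_i$, and $-\lambda_{i+1}/4$ at time $k_{i+1}$. By Step 1, it is always $O(N)$.

Coordinate $e_N$ moves freely under the force $\nu$ until time $J$. In this coordinate,
$$v_J=\nu(T_J-1),\qquad u_J=\nu T_J+\tfrac14\lambda_N=U,\qquad v_{J+1}=U+D.$$
At time $J+1$, both the trap and the last gate act, and
$$u_{J+1}=U+D+\nu-\tfrac1{16}(U+D-4)-b\lambda_{N+1}=U.$$
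Since $\nu=(U-4)/16$, the coordinate stays at $U$ from then on.

Together with (5.1), these computations give
$$\langle q_1,v_{k_1}\rangle=0,\qquad\langle q_i,v_{k_i}\rangle=\lambda_i\quad(i\ge2),\qquad\sup_{i,k}|\langle q_i,v_k\rangle|=O(N).\tag{5.2}$$

**Step 5: the true columns.** Fix $i$ and write $V=V_i$. By symmetry, $\sigma_k=\langle a_{i,l},v_k\rangle$ and $\hat\sigma_k=\langle a_{i,l},u_k\rangle$ do not depend on $l$. Put $f=\langle a_{i,l},y\rangle$. It equals $f_i$ for $i\ge2$, and $(1+N^{-3}\lambda_1)f_1$ for $i=1$.

For $k<k_i$ the motion is free, with $\hat\sigma_k=fT_k$ and $\sigma_k=f(T_k-1)\in[0,1)$. Next, $\sigma_{k_i}=(f/f_i)(1+V)$. By (5.2),
$$\langle c_i,v_{k_i}\rangle=1+N^{-3}\lambda_i,$$
as prescribed. Gate $i$ changes $\hat\sigma_{k_i}$ by only $O(N^{-4})$, so
$$\hat\sigma_{k_i-1}=1+o(V),\qquad\hat\sigma_{k_i}=1+V/4+o(V).$$

After time $k_i$, we have $\hat\sigma_k=\sigma_k-\Phi'(\sigma_k)$, where
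$$\Phi(\sigma)=\tfrac38\operatorname{sh}(\sigma)^2-f(\sigma-1).$$
This function has its minimum $-\frac23f^2$ at $\sigma^*=1+\frac43f$. Put $m_k=\hat\sigma_k-\hat\sigma_{k-1}$ and
$$\mathcal E_k=\Phi(\hat\sigma_k)-\min\Phi+\tfrac12m_k^2.$$
Then $\mathcal E_{k_i}=(\frac7{128}+o(1))V^2$, and (2.1) with $x=\hat\sigma_k$ gives
$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac18\Phi'(\sigma_{k+1})^2\qquad(k\ge k_i).\tag{5.3}$$

Let $k\ge k_i$ and $a=\max\{\hat\sigma_k-1,0\}$. Since $\Phi(\hat\sigma_k)\ge\frac13a^2-6f^2$ and $f=o(V)$, we obtain
$$\tfrac13a^2+\tfrac12m_k^2\le V^2/16.$$
By Cauchy–Schwarz, $a+|m_k|\le\frac{\sqrt5}4V<\frac23V$. Also $f(1-\hat\sigma_k)\le\mathcal E_k\le f/16$. Hence $0\le\sigma_{k+1}\le1+\frac23V$.

With (5.2), this gives, for every $k\ne k_i$,
$$|\langle c_i,v_k\rangle|\le\frac{1+2V/3}{1+V}+O(N^{-2})<1.$$
All prescribed outputs are therefore correct.

For $k\le J$, the block $i=N+1$ has $0\le\hat\sigma_k\le1$, so $w_k$ misses these true coefficients. For $k\ge J$, the trap has coefficient $\operatorname{sh}(U/4)=4\nu>0$ in $w_k$. This proves iv).

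**Step 6: noiseless ADGD.** Let $\varepsilon=0$ and prescribe all gate outputs to be zero. The coordinates $e_1,\dots,e_N$ then vanish. Step 5 applies with $f=f_i$, and gives $|\langle c_i,v_k\rangle|\le1$ for all $k$. So this is the actual trajectory.

We estimate its rate of convergence. Fix $i$ and $k\ge k_i$. For $j\ge k$ we have $|m_j|\le\sqrt{2\mathcal E_k}\le V/2$. The formula for $V_i$ then gives $(1-\beta_j)|m_j|\le f/2$. Hence, whenever $\sigma_{j+1}\le1$,
$$m_{j+1}=\beta_jm_j+f\ge m_j+f/2.$$
It follows that $\sigma_j>1$ for some $j$ with $k+2\le j\le k+2+6\sqrt{\mathcal E_k}/f$.

Write $x_t=\hat\sigma_t-\sigma^*$ and $g_t=\Phi'(\sigma_t)$, and let $G=\max\{|g_{j-1}|,|g_j|,|g_{j+1}|\}$. We have $\Phi'(\sigma)\ge\frac34(\sigma-\sigma^*)$, with equality for $\sigma\ge1$. So $x_t\le g_t/3$ for $t>k_i$, with equality at $t=j$. Consequently,
$$m_j\ge-\tfrac23G,\qquad m_{j+1}\le\tfrac23G,\qquad m_{j+1}=\beta_jm_j-g_{j+1}\ge-\tfrac53G.$$
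Thus $|m_{j+1}|$ and $|x_{j+1}|$ are at most $2G$, and
$$\mathcal E_{j+1}\le\tfrac38x_{j+1}^2+\tfrac12m_{j+1}^2\le4G^2.$$
By (5.3), $G^2\le8(\mathcal E_k-\mathcal E_{j+1})$. Therefore $\mathcal E_{j+1}\le\frac{32}{33}\mathcal E_k$.

So the energy drops by the factor $32/33$ within $3+6\sqrt{\mathcal E_k}/f$ steps, and it tends to zero. Summing a geometric series, it falls below $N^{-15}$ within $O(\log N+V/f)=O(N)$ steps after $k_i$. From then on $\hat\sigma_k>1$ and $x_k^2=O(N^{-15})$. Summing over the $O(N^8)$ true columns gives
$$\|\bar u_k-v^\dagger\|^2=O(N^{-7}).$$

At the limit $v^\dagger$, the true columns have correlation $1+\frac43f_i$. The gates have correlation $(1+\frac43f_i)/(1+V_i)\le1-V_i/2$, and the other two columns have correlation $0$. So the limit is nondegenerate. All columns have norm at most $1$, hence $r\ge cN^{-2}$, and the settling time is $O(N)$.

**Step 7: DGD and the Lasso.** Without noise and while the false columns are inactive, DGD iterates the increasing map $\sigma\mapsto\sigma-\Phi'(\sigma)$ from $0$ in each block. The iterates increase to $\sigma^*$, so no false column is ever activated. They pass $1$ within $O(N^2)$ steps, after which the error is divided by $4$ at each step. This completes ii), and Lemma 4.3 gives iii) for DGD.

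For the Lasso, let $\lambda=\frac12\min_if_i$, and let $w$ be supported on $S$ with
$$w_S=w_S^\dagger+\tfrac43(X_S^\top\varepsilon-\lambda\mathbf 1).$$
If $\|\varepsilon\|\le cN^{-4}$, then $w_S>0$ and $X_S^\top(y-Xw)=\lambda\mathbf 1$. For $j\notin S$,
$$|\langle X_j,y-Xw\rangle|\le\lambda(1-c/N)+\|\varepsilon\|<\lambda.$$
So $w$ is the unique solution of (1.1). ∎

**Remark 5.2.**

- By Theorems 4.1 and 5.1, the worst-case relative tolerance over $\ell_1$ problems alone is $\exp(-\Theta(K))$ for fixed $\theta$. We do not determine the base for this subclass.
- The examples are tuned to $\theta$ and to the step size of [1], and the $\ell_1$ design has repeated false columns. We make no claim about random designs such as those in the experiments of [1].
- As in [1], model consistency concerns the iterates themselves. The lower bounds do not apply to iterates that are post-processed, for instance by thresholding.

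## 6 Conclusions

The model consistency result of [1] for ADGD extends to every fixed $\theta>2$, but not with a noise tolerance comparable to that of DGD. In terms of the settling time $K$, the worst-case relative tolerance falls from order $1/K$ to order $2^{-K/2}K^{(\theta+1)/2}$, and no stopping rule avoids this loss. Damping with $\theta\ge2K$ restores the order $1/K$, and the constant $2$ cannot be lowered. An exponential loss persists for the $\ell_1$-norm under the irrepresentable condition.

## References

[1] J. Gao, C. Molinari, S. Villa, J. Liang. Model consistency of the iterative regularization of dual ascent for low-complexity regularization. arXiv:2504.11254, 2025.

[2] S. Matet, L. Rosasco, S. Villa, B. C. Vũ. Don't relax: early stopping for convex regularization. arXiv:1707.05422, 2017.

[3] S. Vaiter, G. Peyré, J. Fadili. Model consistency of partly smooth regularizers. *IEEE Trans. Inform. Theory* 64, 2018.

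[4] S. Osher, F. Ruan, J. Xiong, Y. Yao, W. Yin. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.* 41, 2016.

[5] G. Bareilles, F. Iutzeler. On the interplay between acceleration and identification for the proximal gradient algorithm. arXiv:1909.08944, 2019.

[6] Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

[7] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021. arXiv:2102.02167.

[8] F. Alvarez, H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* 9, 2001.

[9] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.

[10] S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

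[11] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[12] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* 13, 2002.

[13] W. L. Hare, A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* 11, 2004.

[14] A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166, 2015.

[15] J.-F. Aujol, C. Dossal. Stability of over-relaxations for the forward-backward algorithm, application to FISTA. *SIAM J. Optim.* 25, 2015.
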